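# Wide Bounded Similarity Matching Networks Compare Sources Instead of Separating Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind separator is rarely told how many sources it faces, so it is natural to give it spare neurons. We ask what this does to the Bounded Similarity Matching (BSM) network, and answer by analyzing the penalized cost from which its learning rules are derived. For uniform sources and at most one neuron per source, every global minimizer separates exactly, at every penalty strength. With even one spare neuron, no local minimizer does. For many sources, many more neurons and a weak penalty per source, we determine the optimal code. Almost every neuron becomes a binary comparator $\operatorname{sign}(\pm s_j\pm s_k)$ of two sources. This code costs a quarter as much as the best separating code, and its signal-to-interference ratio tends to 0 dB. Among bounded i.i.d. sources, only binary ones remain separated as the network widens.

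**Keywords:** Similarity Matching, Bounded Component Analysis, Overcomplete Networks, Mixed Selectivity, Blind Source Separation.

## 1. Introduction

Networks with local learning rules can recover sources from linear mixtures by exploiting the shape of the source domain. Nonnegativity was used in this way in [2]. For bounded sources, Erdogan and Pehlevan [1] introduced BSM, in which clipping neurons match weighted output similarities to input similarities while the weights are kept small. Later networks treat correlated sources and other domains [3, 4].

The separation guarantees behind these networks concern constrained problems whose outputs are linear in the inputs, with one output per source. The BSM network is derived from a different problem. The matching constraint is replaced by a penalty, and the outputs may be nonlinear. To our knowledge, the minimizers of this relaxed problem have not been determined at any width.

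Existing results on wide networks suggest that spare neurons are harmless. Building on the convex view of wide similarity matching in [5], Dorrell, Latham and Whittington [6] show that optimal nonnegative affine autoencoders keep each neuron tuned to a single source, provided that the sources fill out a rectangle well enough. The constrained BSM problem behaves in the same way (Section 3). Mixed selectivity has been found optimal for other purposes, such as reducing readout error in multimodal networks [7].

This article makes two contributions. First, we show that for uniform sources the relaxed problem separates exactly if and only if there are no spare neurons. Second, we solve it asymptotically for wide networks, where the optimum is a bank of pairwise comparators. The sources here are independent and fill the whole cube, so the mixing is caused by the neurons' ability to saturate.

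## 2. BBSS Setting

We use the following setting for blind bounded source separation (BBSS).

- The sources $s_1,\dots,s_d$ are independent and bounded, with mean zero and variance one. The whitened input is $\mathbf x=\Theta\mathbf s$, with $\Theta$ orthogonal. We call the sources *uniform* if each is uniform on $[-b,b]$ with $b=\sqrt3$. Uniform sources of any ranges take this form after whitening, including those in the experiment of [1].

- There are $n$ neurons. A *state* consists of measurable outputs $y_i(\mathbf x)\in[-1,1]$ and weights $D_i\ge0$. It is *separating* if each $y_i$ is a function of a single source.

- With $\mathbf x'$ an independent copy of $\mathbf x$ and $\alpha>0$, the large-sample form of the relaxed cost rBSM of [1] is
$$
J=E\Big(\mathbf x^\top\mathbf x'-\sum_{i=1}^nD_i\,y_i(\mathbf x)y_i(\mathbf x')\Big)^2+2\alpha\sum_{i=1}^nD_i^2 .
$$

- We write $m=n/d$ and $\lambda=\alpha/m$. Splitting every neuron into $m$ equal copies leaves the first term of $J$ unchanged and divides the second by $m$. So $\lambda$ is the penalty strength that is comparable across widths.

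Let $\langle f,g\rangle=E[fg]$, and let $f\otimes f$ be the operator $g\mapsto\langle f,g\rangle f$. Functions carry the $L^2$ norm and operators the Hilbert–Schmidt norm. Put
$$
P=\sum_js_j\otimes s_j,\qquad K=\sum_iD_i\,y_i\otimes y_i,\qquad \mathbf v_i=E[y_i\mathbf s].
$$
Then
$$
J=\|P-K\|^2+2\alpha\sum_iD_i^2
=d-2\sum_iD_i|\mathbf v_i|^2+\sum_{i,k}D_iD_k\langle y_i,y_k\rangle^2+2\alpha\sum_iD_i^2. \tag{1}
$$

The total weight, the signal energy and the total source energy at the outputs are
$$
\Delta=\sum_iD_i,\qquad S=\sum_iD_i\|\mathbf v_i\|_\infty^2,\qquad T=\sum_iD_i|\mathbf v_i|^2=\langle P,K\rangle .
$$
The signal-to-interference ratio is $\mathrm{SIR}=S/(T-S)$. It is infinite for a separating state with $S>0$. The Cauchy–Schwarz inequality gives
$$
J\ge\|P-K\|^2+2\lambda\Delta^2/d,\qquad |T-d|\le\sqrt d\,\|P-K\|. \tag{2}
$$

Global minimizers exist. Along a minimizing sequence the weights are bounded, and we may pass to weak limits of the outputs. The $\mathbf v_i$ converge, and the output Gram matrix can only drop in the positive semidefinite order, so (1) is lower semicontinuous. A global minimizer has $J<d$, so some weight is positive. In fact all are positive, as required in [1], since sharing a weight with an idle neuron lowers $J$.

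## 3. rBSM: How the Optimum Depends on the Width

Consider first the constrained problem of [1]: minimize $\sum D_i^2$ subject to $K=P$ and $D_i>0$. Take uniform sources and an integer $m$. The constraint forces $y_i=\mathbf v_i^\top\mathbf s$, and hence $b\|\mathbf v_i\|_1\le1$. Therefore $d=T\le\Delta/3$ and $\sum D_i^2\ge9d^2/n$. Equality holds exactly when each source has $m$ equally weighted neurons $\pm s_j/b$. The constrained problem thus separates at every such width.

(We do not use Theorem 1 of [1], which needs a restriction when the normalized bounds differ. For bounds $(6,1)$, a $45^\circ$ rotation has $\sum D_i^2=1200.5$, against $1297$ for the separator.)

Without spare neurons, the relaxation introduces no cross-talk. Let $c$ denote clipping to $[-1,1]$. Let $a=a(\alpha)$ be the unique root in $(0,1)$ of
$$
12\alpha a=(3-2a)(1-a)^2, \tag{3}
$$
and put
$$
e(\alpha)=1-\frac{a(3-a^2)^3}{8(3-2a)} .
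$$
Expanding at $a=1$ gives $e(\alpha)\sim18\alpha$ as $\alpha\to0$.

**Theorem 1.** *Let the sources be uniform, $n\le d$ and $\alpha>0$. The global minimizers of $J$ are exactly the states*
$$
y_i=\pm c\Big(\frac{s_{\pi(i)}}{ab}\Big),\qquad D_i=\frac{3a(3-a^2)}{2(3-2a)},
$$
*with $\pi$ injective. The minimum is $d-n+n\,e(\alpha)$.*

*Proof.* See Appendix A. ∎

One more neuron destroys this property, however small the penalty.

**Theorem 2.** *Let $n>d\ge2$ and $\alpha>0$, and let the support of each source be an interval. No separating state with positive weights is a local minimizer of $J$, even with respect to uniformly small changes of the outputs and weights.*

*Proof.* See Appendix B. ∎

The main result identifies what replaces separation. A *comparator* is an output $\operatorname{sign}(\pm s_j\pm s_k)$ with $j\ne k$.

**Theorem 3.** *Let the sources be uniform, and let $(d,n,\alpha)$ vary along a sequence with*
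$$
\lambda\to0,\qquad \lambda\min(m,d)\to\infty .
$$

*(a) The minimum of $J$ is $(9/2+o(1))\lambda d$. Its infimum over separating states is $(18+o(1))\lambda d$.*

*(b) Take any states with $J\le(1+o(1))\min J$, and fix $\varepsilon>0$. For all but $o(n)$ neurons, $|mD_i-3/2|<\varepsilon$ and $y_i$ is within $L^2$ distance $\varepsilon$ of a comparator.*

*(c) For these states, $\mathrm{SIR}\to1$.*

*Proof.* See Appendix C. ∎

The mechanism is the identity
$$
E[\operatorname{sign}(s_j+s_k)\mid s_j]=s_j/b .
$$
On average, a comparator transmits each of two sources without distortion, at the largest slope that a linear neuron can give to one. Half the total weight therefore suffices, and the quadratic penalty falls by a factor of four. The comparator's error is specific to its pair of sources, so it averages out over many pairs. The lower bound shows that no other nonlinearity, of any number of sources, does as well.

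Interference also persists for other source laws, and it persists when $\alpha$ is held fixed.

**Theorem 4.** *Let the sources be i.i.d., with $b=\operatorname{ess\,sup}|s_1|$ and $\delta=1-E|s_1|/b$.*

*(a) If $\delta=0$, that is, if $s_1=\pm1$, then every global minimizer is separating for every integer $m$ and every $\alpha>0$.*

*(b) If $\delta>0$, fix $\alpha_0>0$ and put $\omega=\delta^2\min(1,\alpha_0b^4\delta^2)$. Along any sequence with $m<d$ an even integer, $\alpha\ge\alpha_0$ and $\lambda\to0$, the global minimizers satisfy*
$$
\limsup\mathrm{SIR}\le\frac1{\sqrt{1+\omega}-1}.
$$

*Proof.* See Appendix D. ∎

## 4. The Optima as States of a Network with Local Learning Rules

Put $R=P-K$. At a local minimizer with positive weights, differentiating (1) in $y_i$ and in $D_i$ gives
$$
\langle Ry_i,f-y_i\rangle\le0\quad\text{for all }|f|\le1,\qquad\qquad \langle y_i,Ry_i\rangle=2\alpha D_i . \tag{4}
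$$

Let $\mathbf W=E[\mathbf y\mathbf x^\top]$ and $\mathbf M=E[\mathbf y\mathbf y^\top]$. These are the stationary values of the averaged Hebbian and anti-Hebbian rules of [1]. Since $Ry_i=(\mathbf W\mathbf x-\mathbf M\mathbf D\mathbf y)_i$, the conditions (4) read
$$
y_i=c\left(\frac{(\mathbf W\mathbf x)_i-\sum_{k\ne i}M_{ik}D_ky_k}{M_{ii}D_i}\right),
\qquad
|\mathbf W_{i,:}|^2-\sum_kD_kM_{ik}^2=2\alpha D_i .
$$
The first equation is the equilibrium of the recurrent clipping dynamics. The second is the balance of excitation, inhibition and leak in the gain update.

The global minimizers in Theorems 1 and 3 are therefore equilibria of the same averaged circuit, run with different numbers of neurons. Our theorems describe the cost that this circuit is designed to minimize. We do not claim that online learning reaches a global minimizer from a given initialization.

## 5. Numerical Examples

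The following values come from closed formulas, not simulations. Take uniform sources and an even integer $m<d$. Appendix C shows that the best separating state has $J/d=e(\lambda)$, and it constructs a comparator state with
$$
\frac Jd=\frac q{1+q},\qquad q=\frac{9\lambda}2+\frac5{4m}. \tag{5}
$$

### 5.1. Ten Sources

Let $d=10$, $n=80$ and $\alpha=2/3$. Then $\lambda=1/12$ and $a(\lambda)=1/2$. The best separating state has $J/d=717/2048\approx0.3501$, while the comparators give $17/49\approx0.3469$. At this size the comparators already beat every separating state.

### 5.2. A Weak Penalty

The parameters of the uniform-source experiment in [1] correspond to $\lambda=5\times10^{-4}$, for which $a(\lambda)\approx0.930$. Holding $\lambda$ at this value, with $d>m$, gives the following values of $J/d$.

| $m$ | Best separating state | Comparator state |
|---|---|---|
| 250 | 0.00746 | 0.00720 |
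| 1,000 | 0.00746 | 0.00349 |
| 10,000 | 0.00746 | 0.00237 |

## Appendix A. Proof of Theorem 1

We use a standard representation of uniform sums (see [8, 9]). Let $\zeta_j$ be uniform on the unit sphere of $\mathbb R^3$ and $U$ uniform on $[-1,1]$, all independent. Each coordinate of $\zeta_j$ has the law of $U$. By rotation invariance, for a unit vector $\mathbf w$,
$$
\mathbf w^\top\mathbf s\ \overset{\text{law}}=\ bN_{\mathbf w}U,\qquad N_{\mathbf w}=\Big|\sum_jw_j\zeta_j\Big|,\qquad EN_{\mathbf w}^2=1. \tag{6}
$$
The variable $N_{\mathbf w}$ is constant only if $\mathbf w$ has a single nonzero entry.

**Decoupling the neurons.** For an output $y$, let $\mathbf v=E[y\mathbf s]$, $\mu=Ey^2$ and
$$
Q(y)=\frac{|\mathbf v|^4}{\mu^2+2\alpha}.
$$
Dropping the terms $i\ne k$ in (1) and minimizing over each $D_i$ gives
$$
J\ge d-\sum_iQ(y_i). \tag{7}
$$
Equality holds exactly when $D_i=|\mathbf v_i|^2/(\mu_i^2+2\alpha)$ for all $i$ and the dropped terms vanish.

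**A best neuron clips.** By weak compactness, $Q$ attains a positive maximum at some $y$. Put $\mathbf w=\mathbf v/|\mathbf v|$ and $\xi=\mathbf w^\top\mathbf s$. Differentiating $\log Q$ gives $\langle f-y,\xi-\tau y\rangle\le0$ for all $|f|\le1$, where
$$
\tau=\frac{|\mathbf v|\,\mu}{\mu^2+2\alpha}. \tag{8}
$$
Hence $y=c(\xi/\tau)$, and $0<\mu<1$. If $y=\xi/\tau$ almost surely, then (8) would read $\tau=\tau/(1+2\alpha\tau^4)$, which is impossible. So every maximizer saturates with positive probability.

**A best neuron sees one source.** This step is in the spirit of the one-unit contrasts for sub-Gaussian sources in [10]. Choose $\sigma>0$ so that $y_0=c(s_1/\sigma)$ has $Ey_0^2=\mu$. For any $\eta$ with $E\eta^2=1$, pointwise maximization gives
$$
\max_{|f|\le1}\big(2\langle f,\eta\rangle-\sigma\|f\|^2\big)=\frac{1-E(|\eta|-\sigma)_+^2}{\sigma},
$$
attained at $f=c(\eta/\sigma)$.

Let $\Psi(r)=E(b\sqrt r\,|U|-\sigma)_+^2$. This function is convex, because $(k\sqrt r-\sigma)_+^2$ has the nondecreasing derivative $k(k-\sigma/\sqrt r)_+$. It is strictly convex for $r>\sigma^2/b^2$. By (6) and Jensen's inequality,
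$$
2|\mathbf v|-\sigma\mu\le\frac{1-E\Psi(N_{\mathbf w}^2)}\sigma\le\frac{1-\Psi(1)}\sigma=2\langle y_0,s_1\rangle-\sigma\mu .
$$
Thus $Q(y_0)\ge Q(y)$. So $y_0$ is also a maximizer, and equality holds throughout. Since $y_0$ must saturate, $\sigma<b$, and $\Psi$ is strictly convex near $1$. Equality in Jensen's inequality then forces $N_{\mathbf w}=1$ almost surely, so $\xi=\pm s_j$ for some $j$.

**The constants.** Write $\tau=ab$ with $0<a<1$. Then $\mu=1-2a/3$ and $|\mathbf v|=b(3-a^2)/6$, and (8) becomes (3). The root is unique because $(3-2a)(1-a)^2/a$ decreases from $\infty$ to $0$. Substitution gives the stated weight and $\max Q=1-e(\alpha)$.

Two maximizers of $Q$ are orthogonal exactly when they use different sources. Since $n\le d$, the bound (7) can be attained with every $Q(y_i)$ maximal, and this happens precisely for the stated states. ∎

## Appendix B. Proof of Theorem 2

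Suppose that a separating state with positive weights is a local minimizer. Put
$$
B(f,g)=\langle f,Rg\rangle,\qquad B_{ik}=B(y_i,y_k).
$$
By (4), $B_{ii}=2\alpha D_i>0$, so $\mathbf v_i\ne0$. Taking $f=\pm y_k$ in (4) gives
$$
|B_{ik}|\le\min(B_{ii},B_{kk}). \tag{9}
$$

**Neurons that share a source are copies.** Let $y_i$ and $y_k$ be functions of $s_j$. By (9), $B$ is positive semidefinite on their span.

If they were linearly independent, their span would contain some $h\ne0$ orthogonal to $s_j$. Then $Ph=0$, and $h$ is not orthogonal to both $y_i$ and $y_k$. This gives $B(h,h)=-\sum_lD_l\langle h,y_l\rangle^2<0$, a contradiction.

So $y_k$ is a multiple of $y_i$. Now (9) forces $y_k=\pm y_i$, and (4) gives $D_k=D_i$.

Changing signs, we may assume that all neurons on source $j$ equal one function $f_j$. Then $K=\sum_jt_j\,f_j\otimes f_j$, with $t_j=0$ for unused sources. Since $n>d$, we may also assume that $y_1=y_2=f_1$.

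**The copies are not always saturated.** Suppose that $|f_1|=1$ almost surely. The first condition in (4) implies $f_1\cdot Rf_1\ge0$ almost surely. Conditioning on $s_1$ yields
$$
f_1\cdot(vs_1-C)\ge t_1>0,\qquad v=\langle f_1,s_1\rangle,\quad C=Ef_1\sum_{j\ne1}t_j(Ef_j)^2 .
$$
Since $v\ne0$, the function $f_1$ takes both signs. So $vs_1-C$ takes values of both signs but avoids $(-t_1,t_1)$. This contradicts the assumption that the support of $s_1$ is an interval. Hence $A=\{|f_1|\le1-\varepsilon\}$ has probability $p>0$ for some $\varepsilon>0$.

**The copies gain by splitting.** There is a bounded, mean-zero function $g$ of $s_2$ with $B(g,g)>0$. If $t_2=0$, take $g=s_2$. Otherwise take $g=f_2-Ef_2$, for which
$$
B(g,g)=\langle f_2,s_2\rangle^2-t_2(\operatorname{Var}f_2)^2\ge B(f_2,f_2)>0 .
$$

Let $h=\mathbf 1_Ag$. By independence, $\langle h,f\rangle=p\langle g,f\rangle$ for every function $f$ of a single source. Hence $B(h,h)=p^2B(g,g)>0$.

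Replace $y_1$ and $y_2$ by $f_1+\theta h$ and $f_1-\theta h$. For small $\theta$ these outputs are admissible. The operator $K$ increases by $2D_1\theta^2\,h\otimes h$, so $J$ changes by
$$
-4D_1\theta^2B(h,h)+4D_1^2\theta^4\|h\|^4 .
$$
This is negative for small $\theta\ne0$, a contradiction. ∎

## Appendix C. Proof of Theorem 3

We need three lemmas. The first builds states from pairs of sources, using Hoeffding's decomposition [11].

**Lemma 1.** *Let the sources be i.i.d. Let $\psi_\pm(s_1,s_2)\in[-1,1]$ satisfy*
$$
E[\psi_\pm\mid s_1]=us_1,\qquad E[\psi_\pm\mid s_2]=\pm u's_2 .
$$
*Put*
$$
L_\pm=us_1\pm u's_2,\qquad\kappa=u^2+u'^2,\qquad Z=\tfrac12\sum_\pm(\psi_\pm\otimes\psi_\pm-L_\pm\otimes L_\pm).
$$
*For $t>0$ and positive integers $\ell,r$ with $2\ell<d$ and $2\ell r\le m$, some state has*
$$
\frac Jd=(1-t\kappa)^2+\frac{t^2\|Z\|^2}{\ell}+2\lambda t^2\,\frac m{2\ell r}. \tag{10}
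$$

*Proof.* Consider the $\ell d$ pairs $(j,j+k)$ modulo $d$, with $1\le k\le\ell$. They are distinct as unordered pairs. On each pair, place $r$ copies of $\psi_+$ and $r$ copies of $\psi_-$, all with weight $t/(2\ell r)$. Give any remaining neurons weight zero. Then
$$
K=t\kappa P+\frac t\ell\sum_{\text{pairs }\nu}Z_\nu ,
$$
where $Z_\nu$ is the copy of $Z$ on the pair $\nu$.

The residuals $\psi_\pm-L_\pm$ have zero conditional mean given either variable. They are therefore orthogonal to all linear functions and to the residuals of other pairs. Writing $\psi_\pm$ as $L_\pm$ plus its residual, every term of $Z_\nu$ has a residual as a tensor factor. So the $Z_\nu$ are orthogonal to $P$ and to each other. This gives the first two terms of (10), and the third is the penalty. ∎

The second lemma shows that accurate matching limits the slope at which neurons can carry a source, even if they are nonlinear.

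**Lemma 2.** *Let the sources be i.i.d. with a fixed law, and let $b=\operatorname{ess\,sup}|s_1|$. Along any sequence of states with $\Delta=O(d)$ and $\|P-K\|^2=o(d)$,*
$$
\sum_iD_i\big(\|\mathbf v_i\|_\infty^2-b^{-2}\big)_+=o(d).
$$

*Proof.* Fix $0<b'<b$, and let $p=\Pr(|s_1|>b')>0$. Define
$$
g_j=p^{-1}\operatorname{sign}(s_j)\mathbf 1_{\{|s_j|>b'\}},\qquad \beta=\langle g_j,s_j\rangle\ge b',\qquad h_j=g_j-\beta s_j .
$$
Each $h_j$ is orthogonal to all the sources, and $\|h_j\|^2\le1/p$. Let $\Pi$ be the orthogonal projection onto the span of the $h_j$. Since $|\langle y_i,g_j\rangle|\le E|g_j|=1$, we have
$$
b'\|\mathbf v_i\|_\infty\le1+p^{-1/2}\|\Pi y_i\| .
$$
Since $\Pi P=0$ and $\Pi$ has rank at most $d$,
$$
\sum_iD_i\|\Pi y_i\|^2=\langle\Pi,K-P\rangle\le\sqrt d\,\|P-K\|=o(d).
$$
By Cauchy–Schwarz, $\sum_iD_i\|\Pi y_i\|=o(d)$. Both $\|\mathbf v_i\|_\infty$ and $1/b$ are at most $1$, so the sum in the lemma is at most
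$$
2\sum_iD_i\big(\|\mathbf v_i\|_\infty-1/b\big)_+\le2(1/b'-1/b)\Delta+o(d).
$$
Let $b'\uparrow b$. ∎

The third lemma shows that comparators carry the most source energy under this limit on the slope. The Schur convexity in its proof is of the kind established in [8, 9]; we prove the case we need. The case split at $\|\mathbf w\|_\infty=1/\sqrt2$ follows Ball's cube slicing argument [12].

**Lemma 3.** *Let the sources be uniform, $|y|\le1$ and $\mathbf v=E[y\mathbf s]$. Then*
$$
|\mathbf v|^2\le\max\big(2/3,\ 2\|\mathbf v\|_\infty^2\big). \tag{11}
$$
*For each $\varepsilon>0$ there is $\eta>0$, independent of $d$, with the following property. If $|\mathbf v|^2\ge2/3-\eta$ and $\|\mathbf v\|_\infty^2\le1/3+\eta$, then $y$ is within $L^2$ distance $\varepsilon$ of a comparator.*

*Proof.* Assume $\mathbf v\ne0$. Let $\mathbf w=\mathbf v/|\mathbf v|$ and $p_j=w_j^2$. By (6),
$$
|\mathbf v|=E[y\,\mathbf w^\top\mathbf s]\le E|\mathbf w^\top\mathbf s|=\frac b2F(\mathbf p),\qquad F(\mathbf p)=E\Big|\sum_j\sqrt{p_j}\,\zeta_j\Big| .
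$$

*Schur convexity of $F$.* Direct integration gives
$$
g_\rho(r):=E|\sqrt r\,\zeta_1+\rho\,\zeta_2|=
\begin{cases}\rho+r/(3\rho),&r\le\rho^2,\\[2pt] \sqrt r+\rho^2/(3\sqrt r),&r\ge\rho^2,\end{cases}
$$
with $g_0(r)=\sqrt r$. The function $g_\rho$ is concave, and it is strictly concave for $r>\rho^2$. Conditioning on $\rho=|\sum_{j\ge3}\sqrt{p_j}\,\zeta_j|$ gives
$$
F(\mathbf p)=E\,g_\rho\big(p_1+p_2+2\sqrt{p_1p_2}\,U\big). \tag{12}
$$
For fixed $p_1+p_2$, this is nonincreasing in $p_1p_2$, by concavity and the symmetry of $U$. So $F$ is Schur convex.

*The inequality.* If $\max_jp_j\le1/2$, then $(1/2,1/2,0,\dots)$ majorizes $\mathbf p$. Hence
$$
|\mathbf v|\le\frac b2F(1/2,1/2)=\sqrt{2/3}.
$$
Otherwise $|\mathbf v|^2<2\|\mathbf v\|_\infty^2$. This proves (11).

*Stability.* Take a sequence of outputs, in any dimensions, that satisfy the hypotheses with $\eta\to0$. Order the coordinates so that $p_1\ge p_2\ge\cdots$. The hypotheses give $\bar p:=\max(p_1,1/2)\to1/2$.

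Suppose that $p_2\le1/2-\gamma$ along a subsequence, for some $0<\gamma\le1/4$. Eventually $\mathbf p$ is then majorized by $(\bar p,\ 1/2-\gamma,\ 1/2+\gamma-\bar p)$, padded with zeros. Along this subsequence,
$$
\limsup F(\mathbf p)\le F(1/2,\,1/2-\gamma,\,\gamma)<F(1/2,1/2).
$$
The strict inequality is (12) applied to the last two coordinates, with $\rho^2=1/2$. It contradicts $\liminf|\mathbf v|^2\ge2/3$.

Thus $p_1,p_2\to1/2$. For suitable signs, $\xi=(\pm s_1\pm s_2)/\sqrt2$ therefore satisfies $\liminf E[y\xi]\ge\sqrt{2/3}=E|\xi|$. It follows that
$$
E\big[\,|\xi|\,|\operatorname{sign}\xi-y|\,\big]=E|\xi|-E[y\xi]\to0 .
$$
The law of $\xi$ is fixed and has no atom at zero. So $\|y-\operatorname{sign}\xi\|\to0$. ∎

**Upper bound.** Apply Lemma 1 to $\psi_\pm=\operatorname{sign}(s_1\pm s_2)$. Here $u=u'=1/b$ and $\kappa=2/3$. The pair $\psi_+,L_+$ is orthogonal to the pair $\psi_-,L_-$, so
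$$
\|Z\|^2=\tfrac12(1-\kappa^2)=5/18 .
$$
Choose $\ell=\lfloor\sqrt{\min(m,d)/\lambda}\rfloor$, so that $1/\lambda\ll\ell\ll\min(m,d)$. With $r=\lfloor m/(2\ell)\rfloor$ and $t=3/2$, (10) gives
$$
J\le(9/2+o(1))\lambda d. \tag{13}
$$
For even $m<d$, taking instead $\ell=m/2$ and $r=1$ and optimizing over $t$ gives (5).

**Lower bound.** Consider any states that satisfy (13). These include the global minimizers and the states in part (b). By (2),
$$
\|P-K\|^2=o(d),\qquad T=d+o(d),\qquad\Delta\le(3/2+o(1))d .
$$
Define
$$
A_i=\big(\|\mathbf v_i\|_\infty^2-1/3\big)_+,\qquad G_i=2/3+2A_i-|\mathbf v_i|^2 .
$$
Lemma 2 gives $\sum D_iA_i=o(d)$, and Lemma 3 gives $G_i\ge0$. Hence
$$
0\le\sum_iD_iG_i=\tfrac23\Delta-d+o(d)\le o(d).
$$
We conclude that
$$
\Delta=(3/2+o(1))d,\qquad\sum_iD_i(A_i+G_i)=o(d). \tag{14}
$$
Now (2) gives $J\ge(9/2+o(1))\lambda d$. This proves the first claim of (a).

**The neurons.** By (13) and (14),
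$$
\frac1n\sum_imD_i=\frac\Delta d\to\frac32,\qquad \frac1n\sum_i(mD_i)^2\le\frac J{2\lambda d}\le\frac94+o(1).
$$
The empirical variance of $mD_i$ therefore tends to zero. So all but $o(n)$ neurons satisfy $|mD_i-3/2|<\min(\varepsilon,1/2)$.

These neurons have $D_i\ge1/m$, so by (14) their values of $A_i+G_i$ sum to $o(n)$. All but $o(n)$ of them thus have $A_i+G_i\le\eta$, and Lemma 3 applies to them. This proves (b).

By Cauchy–Schwarz, the $o(n)$ exceptional neurons have total weight $o(d)$. A comparator has $\|\mathbf v\|_\infty^2=1/3$. Letting $\varepsilon\to0$ gives $S=\Delta/3+o(d)=d/2+o(d)$. Since $T=d+o(d)$, this proves (c).

**Separating states.** We show that every separating state has $J\ge d\,e(\lambda)$. Write $K=\sum_jK_j$, where $K_j$ collects the neurons that depend on $s_j$. Since $\langle K_j,K_k\rangle\ge0$, and $K_js_k=0$ for $j\ne k$,
$$
\|P-K\|^2\ge\sum_j\|s_j\otimes s_j-K_j\|^2\ge d\,\|s\otimes s-\bar K\|^2 .
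$$
In the last step we regard all outputs as functions of one uniform variable $s$, put $\bar K=\frac1d\sum_jK_j$, and use convexity.

If $\langle s,\bar Ks\rangle=0$, then $J\ge d\ge d\,e(\lambda)$. Otherwise let $z=\bar Ks/\langle s,\bar Ks\rangle^{1/2}$. Then $\langle s,z\rangle^2=\langle s,\bar Ks\rangle$, and Cauchy–Schwarz gives $z\otimes z\preceq\bar K$ and $z^2\le\Delta/d$. With (2), we obtain
$$
J/d\ge\|s\otimes s-z\otimes z\|^2+2\lambda(\Delta/d)^2 .
$$
The right side is the cost, at penalty $\lambda$, of one neuron with output $z/\sqrt{\Delta/d}$ and weight $\Delta/d$ on one source. By Theorem 1 it is at least $e(\lambda)$.

Conversely, assign $\lfloor m\rfloor$ neurons to each source. Make them copies of the optimal neuron of Theorem 1 at penalty $\alpha/\lfloor m\rfloor$, sharing its weight equally. This state has $J=d\,e(\alpha/\lfloor m\rfloor)$. The lower bound is therefore exact for integer $m$, and $e(\lambda)\sim18\lambda$ completes the proof of (a). ∎

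## Appendix D. Proof of Theorem 4

**(a)** Since $|\mathbf v_i|^2\le Ey_i^2\le1$, we have $T\le\Delta$. By (2),
$$
J\ge\frac{(d-T)^2}d+\frac{2\lambda\Delta^2}d\ge\frac{(d-T)^2+2\lambda T^2}d\ge\frac{2\lambda d}{1+2\lambda}.
$$
This value is attained by $m$ copies of each $s_j$ with weight $1/(m(1+2\lambda))$.

Every global minimizer therefore has $T=\Delta$, so $|\mathbf v_i|=1$ and $y_i=\mathbf v_i^\top\mathbf s$ for all $i$. The bound $|y_i|\le1$ at the corners of the cube gives $\|\mathbf v_i\|_1\le1$. Hence $y_i=\pm s_j$ for some $j$.

**(b)** Let $\theta=\min(1,\alpha_0b^4\delta^2)^{1/2}$, so that $\omega=\theta^2\delta^2$. Apply Lemma 1 to
$$
\psi_\pm=s_1/b\pm h,\qquad h=\theta\,(1-|s_1|/b)\,s_2/b .
$$
These outputs lie in $[-1,1]$. They have $u=1/b$, $u'=\theta\delta/b$ and $\kappa=(1+\omega)/b^2$. Moreover $Z=h\otimes h-u'^2s_2\otimes s_2$, so
$$
\|Z\|^2=\|h\|^4-u'^4\le\theta^4/b^4 .
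$$

Take $\ell=m/2$, $r=1$ and $t=1/\kappa$ in (10). Since $\theta^4/(\alpha b^4)\le\omega$,
$$
\frac{\min J}d\le\frac{2\lambda}{\kappa^2}\Big(1+\frac{\theta^4}{\alpha b^4}\Big)\le\frac{2\lambda b^4}{1+\omega}.
$$
By (2), the global minimizers satisfy
$$
\|P-K\|^2=o(d),\qquad T=d+o(d),\qquad \Delta\le\frac{b^2d}{\sqrt{1+\omega}} .
$$
Lemma 2 now gives $S\le\Delta/b^2+o(d)\le d/\sqrt{1+\omega}+o(d)$. Substituting into $S/(T-S)$ proves the claim. ∎

## References

[1] A. T. Erdogan and C. Pehlevan, "Blind bounded source separation using neural networks with local learning rules," *ICASSP*, 2020. arXiv:2004.05479.

[2] C. Pehlevan, S. Mohan and D. B. Chklovskii, "Blind nonnegative source separation using biological neural networks," *Neural Computation*, 2017.

[3] B. Bozkurt, C. Pehlevan and A. T. Erdogan, "Biologically-plausible determinant maximization neural networks for blind separation of correlated sources," *NeurIPS*, 2022.

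[4] B. Bozkurt, E. A. Gorguner, F. Innocenti and R. Bogacz, "Normative networks for source separation via local plasticity and dendritic computation," arXiv:2605.19965, 2026.

[5] A. M. Sengupta, M. Tepper, C. Pehlevan, A. Genkin and D. B. Chklovskii, "Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks," *NeurIPS*, 2018.

[6] W. Dorrell, P. E. Latham and J. Whittington, "Convex efficient coding," arXiv:2601.10482, 2026.

[7] A. G. Subramaniam, V. Wang, M. Li, B. S. Ruben and C. Pehlevan, "Optimal degrees of pure and mixed selectivity in a multimodal network model with sensory asymmetries," arXiv:2612.05311, 2026.

[8] R. Latała and K. Oleszkiewicz, "A note on sums of independent uniformly distributed random variables," *Colloquium Mathematicum*, 1995.

[9] H. König and S. Kwapień, "Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors," *Positivity*, 2001.

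[10] A. Benveniste, M. Goursat and G. Ruget, "Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications," *IEEE Transactions on Automatic Control*, 1980.

[11] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, 1948.

[12] K. Ball, "Cube slicing in $\mathbb R^n$," *Proceedings of the American Mathematical Society*, 1986.
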